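# Optimal conditioning of data Gramians of continuous-time LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time linear time-invariant system can be represented by the Gramian of measured input–output signals and their first $L-1$ derivatives. We determine how well this Gramian can be conditioned on its range when both the experiments and the scaling of time and channels are chosen optimally. For a fixed minimal system with $m$ inputs and $r$ noise-free experiments, the optimal condition number equals $\gamma^{mL/(m+r)}$ up to factors polynomial in $L$. Here $\gamma=e^{4G/\pi}\approx3.21$, and $G$ is Catalan's constant. The estimate is uniform in $r$, and the lower bound does not depend on the system. If $L$ is the lag plus one and the order is the lag times the number $p$ of outputs, then the lower bound holds with $m+p$ in place of $m$. For fixed $m,p,r$ and large $L$ divisible by four, suitable systems attain this second rate. The lower bounds are derived from a bordered data pencil, and the upper bounds from experiments composed of exponentials.

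**Key words.** continuous-time fundamental lemma, condition number, data pencil, preconditioning, experiment design

**MSC codes.** 93B30, 15A12, 15A22, 65F35

## 1. Introduction

The fundamental lemma of Willems et al. [13] allows sufficiently rich data to replace a model of a controllable linear time-invariant (LTI) system. Continuous-time counterparts use time-varying Hankel matrices [7], polynomial expansions [10], or the Gramian of the signals and their derivatives [12]. In floating-point arithmetic, their usefulness depends on the conditioning of the data matrix as well as on its rank.

For the Gramian approach, Othmane et al. [9] observe that the choice of input can affect the accuracy more than the noise level does. Reis, Schmitz, and Worthmann [11] compute an image representation by a staircase reduction of a pencil formed from the Gramian. To support the rank decisions in this reduction, they rescale time and channels by a heuristic, which gains almost six orders of magnitude in their example. This raises the question of what the best experiment combined with the best scaling can achieve.

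The closest result is due to Beckermann [1]. A real positive definite Hankel matrix of order $L\ge3$ has condition number at least $\gamma^{L-1}/(16L)$, where
$$
\gamma:=e^{4G/\pi},\qquad G:=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}=\int_1^\infty\frac{\log\omega}{1+\omega^2}\,\mathrm d\omega,
$$
and this bound is sharp up to a factor $8\gamma L$. It covers derivative Gramians of scalar signals for which integration by parts leaves no boundary terms. Beckermann and Townsend [2] bound singular values of matrices with low displacement rank by Zolotarev numbers; see [5] for resulting condition estimates and [8] for Lyapunov equations. The bounds in [2] already divide the exponent by the displacement rank. For Krylov and Hankel matrices, however, they yield only growth of the form $\exp(cL/\log L)$. Data Gramians have boundary terms and are singular, with a range that depends on the system. Moreover, a nearly optimal matrix must be realized by actual trajectories.

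In this paper, we determine the optimal growth rate for minimal systems and exact data. First, we show that $r$ experiments on a system with $m$ inputs, if their Gramian has maximal rank, give a condition number of at least
$$
\frac{\gamma^{m(L-1)/(m+r)}}{8L^2}
$$
under every scaling considered in [11]. Second, for each fixed system we use its model to construct experiments that match this bound up to a polynomial factor (Theorem 4.3). For one input and one experiment, the optimal base is thus $\sqrt\gamma\approx1.79$. Third, we consider the shortest admissible jet for systems whose order is the lag times the number of outputs. In this regime, the outputs enter the lower bound like additional inputs, and the resulting base cannot be improved (Theorem 5.2).

Section 2 states the problem. Section 3 proves the lower bound, and Section 4 constructs the experiments. Section 5 treats the shortest admissible jet.

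**Notation.** We write $\partial=\mathrm d/\mathrm dt$ and $\Lambda_L(w)=\operatorname{col}(w,\partial w,\dots,\partial^{L-1}w)$. For a tuple $\mathbf w=(w_1,\dots,w_r)$ of signals in $H^{L-1}$ on a bounded interval, put
$$
\Gamma_L(\mathbf w):=\sum_{i=1}^r\int\Lambda_L(w_i)\Lambda_L(w_i)^*\,\mathrm dt .
$$
Let $\mathcal P_L^d$ be the space of rows $a\in\mathbb C[s]^{1\times d}$ of degree less than $L$. We identify $a$ with its coefficient row and denote its Euclidean norm by $\|a\|$. For $\Gamma=\Gamma_L(\mathbf w)$, we then have $\Gamma[a]:=a\Gamma a^*=\sum_i\int|a(\partial)w_i|^2\,\mathrm dt$. The pseudoinverse of $\Gamma$ is $\Gamma^+$, and $\kappa_+(\Gamma)$ is the ratio of its largest to its smallest positive eigenvalue.

## 2. Data Gramians and problem statement

We consider a controllable and observable real system
$$
\dot x=Ax+Bu,\qquad y=Cx+Du \tag{2.1}
$$
on $\mathcal I=(0,\tau)$, with $n$ states, $m\ge1$ inputs, and $p\ge1$ outputs. Put $q=p+m$. Let $\mathfrak B$ be the set of its trajectories $w=\operatorname{col}(y,u)$, and let $\mathfrak l$ be its lag, i.e., its observability index.

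Differentiating (2.1) expresses $\Lambda_k(w)$ as a linear function of $\operatorname{col}(x,\Lambda_k(u))$. For $k\ge\mathfrak l$, this function is injective, so its range $\mathcal V_k$ has dimension $km+n$. Let $L\ge\mathfrak l+1$. We call $w_1,\dots,w_r\in\mathfrak B\cap H^{L-1}$ *admissible data* if $\Gamma=\Gamma_L(\mathbf w)$ has rank $Lm+n$, that is, if $\operatorname{im}\Gamma=\mathcal V_L$. For $r=1$, this is the Gramian of [11] up to a permutation.

By the fundamental lemma [12], as stated in [11, Lem. 2.2], the data are admissible if one of the inputs $u$ is persistently exciting of order $L+n$, meaning that $\Gamma_{L+n}(u)$ is positive definite.

**The data pencil.** Let $E,F\in\mathbb R^{(L-1)q\times Lq}$ delete the last and the first block of a jet, respectively. The data pencil of [11] is $s\mathcal E-\mathcal F$, where $\mathcal E=E\Gamma$ and $\mathcal F=F\Gamma$. We have $E\mathcal V_L=\mathcal V_{L-1}$. Since derivatives of smooth trajectories are trajectories, we also have $F\mathcal V_L\subseteq\mathcal V_{L-1}$. Hence admissible data satisfy
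$$
\operatorname{rank}\Gamma-\operatorname{rank}[\,\mathcal E\ \ \mathcal F\,]=m. \tag{2.2}
$$

**Problem statement.** The preconditioners of [11, Sec. 5.1] are
$$
P=\operatorname{diag}(c^{-1/2},c^{1/2},\dots,c^{L-3/2})\otimes\operatorname{diag}(T_{\rm y},T_{\rm u}), \tag{2.3}
$$
with $c>0$ and invertible real $T_{\rm y},T_{\rm u}$. By substitution, $P\Gamma P^\top$ is the Gramian of the signals $\operatorname{diag}(T_{\rm y},T_{\rm u})w_i(ct)$ on $(0,\tau/c)$. These are admissible data of a minimal system with the same dimensions and lag. We seek
$$
\kappa^\star(\mathfrak B,L,r):=\inf\kappa_+\bigl(P\,\Gamma_L(\mathbf w)P^\top\bigr),
$$
where the infimum runs over all admissible $r$-tuples and all $P$ of the form (2.3).

*Remark 2.1.* Requiring every input to be persistently exciting does not change $\kappa^\star$. Indeed, keep the initial states, approximate each input in $H^{L-1}$ by a smooth $u$, and add $\delta u_0$ with a persistently exciting $u_0$. The determinant of $\Gamma_{L+n}(u+\delta u_0)$ is a nonzero polynomial in $\delta$, so it does not vanish for small $\delta\ne0$. Finally, $\kappa_+$ is continuous on matrices of fixed rank.

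## 3. The bordered data pencil

The lower bound does not require a model. In this section, $L\ge2$, and $\Gamma=\Gamma_L(\mathbf w)$ is the Gramian of any $r$ signals with values in $\mathbb C^q$ such that
$$
d:=\operatorname{rank}\Gamma-\operatorname{rank}[\,\mathcal E\ \ \mathcal F\,]\ge1. \tag{3.1}
$$
We normalize $\|\Gamma\|=1$ and put $\mathcal V=\operatorname{im}\Gamma$, $N=\dim\mathcal V$, and $\nu=d+r$.

### 3.1. An indefinite form on the kernel

The product rule gives
$$
\Delta:=E\Gamma F^\top+F\Gamma E^\top=\sum_{i=1}^r\int\partial\bigl(\Lambda_{L-1}(w_i)\Lambda_{L-1}(w_i)^*\bigr)\,\mathrm dt .
$$
Thus $\Delta$ is a difference of two positive semidefinite matrices of rank at most $r$, and it has at most $r$ positive eigenvalues. Write its positive part as $bb^*$ with $b\in\mathbb C^{(L-1)q\times r}$. Then
$$
\Delta\preceq bb^*,\qquad \|b\|^2\le2,\qquad \operatorname{im}b\subseteq\operatorname{im}[\,\mathcal E\ \ \mathcal F\,]. \tag{3.2}
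$$
The idea is to treat the columns of $b$ as $r$ additional inputs. On $\mathcal V\times\mathcal V\times\mathbb C^r$, define the Hermitian form
$$
J\bigl((\xi,\eta,\zeta),(\xi',\eta',\zeta')\bigr):=\xi^*\Gamma^+\eta'+\eta^*\Gamma^+\xi'+\zeta^*\zeta'
$$
and the subspace $\mathcal X:=\{(\xi,\eta,\zeta): E\eta-F\xi=b\zeta\}$.

**Lemma 3.1.** *Every subspace of $\mathcal X$ on which $J$ is positive definite has dimension at most $\nu$.*

*Proof.* The form $J$ has $N+r$ positive and $N$ negative squares. Consider
$$
\mathcal Y:=\{(\Gamma E^\top g,\,-\Gamma F^\top g,\,-b^*g): g\in\mathbb C^{(L-1)q}\}.
$$
By (3.1), $\dim\mathcal Y\ge N-d$. Pairing an element of $\mathcal Y$ with $(\xi,\eta,\zeta)$ gives $g^*(E\eta-F\xi-b\zeta)$, so $\mathcal Y$ is $J$-orthogonal to $\mathcal X$. Pairing it with itself gives $g^*(bb^*-\Delta)g\ge0$.

If $J$ is positive definite on $\mathcal X_+\subseteq\mathcal X$, then the sum $\mathcal X_++\mathcal Y$ is therefore direct, and $J$ is nonnegative on it. Hence $\dim\mathcal X_++N-d\le N+r$. ∎

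By (3.2), the *bordered data pencil*
$$
(\xi,\zeta)\mapsto(sE-F)\xi-b\zeta
$$
maps $\mathcal V\times\mathbb C^r$ into a space of dimension $N-d$. Its rational nullspace thus has dimension at least $\nu$. Let $\operatorname{col}(\Xi(s),Z(s))$ consist of $\nu$ columns of a minimal polynomial basis of this nullspace. Such a basis has full column rank at every $s\in\mathbb C$ [6]. Therefore
$$
Q(s):=2\operatorname{Re}s\;\Xi(s)^*\Gamma^+\Xi(s)+Z(s)^*Z(s)
$$
is positive definite for $\operatorname{Re}s>0$.

Put $\varepsilon=1/(2L)$. We denote the Poisson integral over the line $\operatorname{Re}s=\varepsilon$, evaluated at $s=1$, by
$$
\langle f\rangle:=\frac1\pi\int_{\mathbb R}f\bigl(\varepsilon+\mathrm i(1-\varepsilon)\omega\bigr)\frac{\mathrm d\omega}{1+\omega^2}.
$$
Every nonzero polynomial $f$ satisfies
$$
\langle\log|f|\rangle\ge\log|f(1)|, \tag{3.3}
$$
with equality if $f$ has no zeros in $\operatorname{Re}s>\varepsilon$. The inequality extends to polynomial vectors with the Euclidean norm, by applying it to $f(1)^*f(s)$.

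The next lemma is modeled on the Christoffel–Darboux formula for de Branges spaces [4], which bounds a reproducing kernel by a function without zeros in a half-plane.

**Lemma 3.2.** *We have $\langle\log\det Q\rangle\le\log\det Q(1)$.*

*Proof.* The columns of $X(s)=(\Xi(s),s\Xi(s),Z(s))$ lie in $\mathcal X$, and their Gram matrix with respect to $J$ is $Q(s)$. Put $H(s)=J(X(1),X(s))$. This is a polynomial matrix with $H(1)=Q(1)$.

By Lemma 3.1, $J$ is nonpositive on the $J$-orthogonal complement of $\operatorname{im}X(1)$ in $\mathcal X$. The columns of $X(s)-X(1)Q(1)^{-1}H(s)$ lie in this complement. Hence
$$
Q(s)\preceq H(s)^*Q(1)^{-1}H(s).
$$
For $\operatorname{Re}s>0$, it follows that $|\det H(s)|^2\ge\det Q(1)\det Q(s)>0$. The equality case of (3.3) now gives
$$
2\log\det Q(1)=\langle\log|\det H|^2\rangle\ge\log\det Q(1)+\langle\log\det Q\rangle .\qquad∎
$$

### 3.2. The lower bound

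**Theorem 3.3.** *Every Gramian of $r$ signals satisfying (3.1) obeys*
$$
\kappa_+(\Gamma)\ge\frac{\gamma^{d(L-1)/(d+r)}}{8L^2}.
$$

*Proof.* Put $\kappa=\kappa_+(\Gamma)$, so that $\|\xi\|^2\le\xi^*\Gamma^+\xi\le\kappa\|\xi\|^2$ on $\mathcal V$. In terms of block rows, a kernel vector of the bordered pencil satisfies
$$
\xi_{k+1}=s\xi_k-b_k\zeta,\qquad k=0,\dots,L-2. \tag{3.4}
$$
Let $\Xi_0$ be the first block row of $\Xi$. By (3.4), $\Phi:=\operatorname{col}(\Xi_0,\sqrt L\,Z)$ has full column rank everywhere. We compare $Q$ with $\Phi^*\Phi$.

On the line $\operatorname{Re}s=\varepsilon$,
$$
LQ\succeq\Xi^*\Xi+LZ^*Z\succeq\Phi^*\Phi .
$$
The kernel of $Z(s)$ has dimension at least $d$. On it, (3.4) reduces to $\xi_k=s^k\xi_0$, so the last inequality improves by the factor $\max(1,|s|)^{2(L-1)}$. The Courant–Fischer theorem yields
$$
L^\nu\det Q(s)\ge\max(1,|s|)^{2d(L-1)}\det\bigl(\Phi(s)^*\Phi(s)\bigr). \tag{3.5}
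$$

At $s=1$, (3.2) and (3.4) give $\|\xi_k\|\le\|\xi_0\|+\sqrt{2k}\,\|\zeta\|$. Therefore
$$
\|\xi\|^2\le\sum_{k=0}^{L-1}\Bigl(1+\frac{2k}L\Bigr)\bigl(\|\xi_0\|^2+L\|\zeta\|^2\bigr)=(2L-1)\bigl(\|\xi_0\|^2+L\|\zeta\|^2\bigr),
$$
and consequently
$$
Q(1)\preceq4\kappa L\,\Phi(1)^*\Phi(1). \tag{3.6}
$$

By the Cauchy–Binet formula, $\det(\Phi^*\Phi)$ is the squared norm of the polynomial vector of maximal minors of $\Phi$, so (3.3) applies to it. Together with Lemma 3.2, (3.5), and (3.6), this gives
$$
\nu\log(4\kappa L^2)\ge2d(L-1)\,\langle\log\max(1,|s|)\rangle .
$$
Restricting the integral to $|\omega|>1$ and using $|s|\ge(1-\varepsilon)|\omega|$, we find
$$
2\langle\log\max(1,|s|)\rangle\ge\frac{4G}\pi+\log(1-\varepsilon).
$$
The assertion follows from $(1-\varepsilon)^{L-1}\ge1/2$. ∎

## 4. Experiments with optimal growth rate

We first construct unconstrained signals with $d$ channels and then use them as latent variables of an image representation. Let $d,r\ge1$ and $\nu=d+r$, and let $K$ be a positive multiple of four. In Sections 4.1 and 4.2, the symbol $\lesssim$ hides constants that depend only on $d$.

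### 4.1. A partial fraction decomposition

Let $\mathcal Z$ be the set of roots of $\chi(s)=s^K+1$. It consists of the quadruples $\pm z_j,\pm\bar z_j$, where $z_j=e^{\mathrm i\pi(2j+1)/K}$ and $0\le j<K/4$. Every root satisfies $|\operatorname{Re}z|\ge2/K$.

Assign to the $j$th quadruple the $d$ labels $jd+1,\dots,jd+d$, reduced modulo $\nu$ to $\{1,\dots,\nu\}$. Let $\mathcal Z_i$ be the set of roots carrying the label $i$. For strictly proper rational $f$, write $\|f\|_2^2=\frac1{2\pi}\int_{\mathbb R}\|f(\mathrm i\omega)\|^2\,\mathrm d\omega$.

**Lemma 4.1.** *For $f(s)=\sum_{z\in\mathcal Z_i}\beta_z/(s-z)$, we have*
$$
K^{-9}\gamma^{-dK/\nu}\sum_z|\beta_z|^2\le\|f\|_2^2\le K^2\sum_z|\beta_z|^2 .
$$
*The upper bound also holds with $\mathcal Z$ in place of $\mathcal Z_i$.*

*Proof.* The upper bound follows from $\|1/(s-z)\|_2^2=1/(2|\operatorname{Re}z|)\le K$ and the Cauchy–Schwarz inequality.

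Fractions with poles in opposite half-planes are orthogonal. By symmetry, it suffices to treat the set $\mathcal Z_i^+$ of poles in the right half-plane. Their Gram matrix is the Cauchy matrix $[1/(z+\bar z')]$, whose inverse has the diagonal entries
$$
2\operatorname{Re}z\,\exp\Bigl(2\sum_{z'\in\mathcal Z_i^+\setminus\{z\}}g(z')\Bigr),\qquad g(z'):=\log\Bigl|\frac{z+\bar z'}{z-z'}\Bigr|. \tag{4.1}
$$
For $z=e^{\mathrm i\theta}$ and $z'=e^{\mathrm i(\theta\pm t)}$ on the right half-circle, $e^{g(z')}=\cos\theta\cot(t/2)\mp\sin\theta\ge1$. Thus $g$ is nonnegative and decreases on both sides of $z$. Since $\log|z-z'|$ has mean zero over the unit circle,
$$
\int_{-\pi/2}^{\pi/2}g(e^{\mathrm it})\,\mathrm dt=-2\int_{-\pi/2}^{\pi/2}\log|z-e^{\mathrm it}|\,\mathrm dt\le-2\int_{-\pi/2}^{\pi/2}\log|1-e^{\mathrm it}|\,\mathrm dt=4G.
$$
Here we used that $-\log|1-e^{\mathrm it}|=\sum_{k\ge1}\cos(kt)/k$ is even and decreases on $(0,\pi]$.

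Among $l$ consecutive roots in one quadrant, fewer than $ld/\nu+1$ carry the label $i$. On the half-circle, the corresponding bound is $ld/\nu+2$. The $k$th point of $\mathcal Z_i^+$ on either side of $z$ therefore has angular distance greater than $(k-2)\delta$ from $z$, where $\delta=2\pi\nu/(dK)$.

By monotonicity, the terms with $k\ge3$ contribute at most $4G/\delta$ to the sum in (4.1). There are at most four other terms. Each is at most $\log K$, because $|z-z'|\ge4/K$. Hence each entry (4.1) is at most $2K^8\gamma^{dK/\nu}$, and the trace of the inverse is at most $K^9\gamma^{dK/\nu}$. ∎

Fix $2d$ vectors in $\mathbb R^{1\times d}$, any $d$ of which are linearly independent. Let the list $v_1,\dots,v_\nu$ run $\lfloor\nu/d\rfloor$ times through the first $d$ of them and end with $\nu\bmod d$ of the others. Then any $d$ cyclically consecutive $v_i$ form a basis, taken from a finite set that depends only on $d$.

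For $z\in\mathcal Z$, let $(e_{iz})$ be the basis of $\mathbb R^d$ dual to $(v_i)$, where $i$ runs through the labels of $z$. Every $a\in\mathcal P_K^d$ has the decomposition
$$
\frac a\chi=\sum_{i=1}^\nu f_iv_i,\qquad f_i(s):=\sum_{z\in\mathcal Z_i}\frac{a(z)e_{iz}}{\chi'(z)(s-z)}. \tag{4.2}
$$
Since $|\chi'(z)|=K$ and $\sum_{z\in\mathcal Z}\|a(z)\|^2=K\|a\|^2$, Lemma 4.1 gives
$$
K^{-10}\gamma^{-dK/\nu}\|a\|^2\lesssim\sum_{i=1}^\nu\|f_i\|_2^2\lesssim K\|a\|^2. \tag{4.3}
$$

### 4.2. From partial fractions to signals

Each $\|f_i\|_2^2$ is the Gramian form of a signal that is smooth except at one point. An experiment can accommodate one such signal by placing the two sides of this point at the two ends of the time interval. The remaining $d$ terms are controlled by $a/\chi$, which corresponds to a signal in $H^{K-1}(\mathbb R)$.

**Proposition 4.2.** *There is a constant $C_d$, depending only on $d$, such that for $T=C_dK^2$ there are $h_1,\dots,h_r\in H^{K-1}((0,T),\mathbb R^d)$ with $\Gamma_K(\mathbf h)\succ0$ and*
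$$
\kappa_+(\Gamma_K(\mathbf h))\lesssim K^{12}\gamma^{dK/(d+r)}.
$$

*Proof.* Consider the form
$$
\mathcal Q(a):=\sum_{i=1}^r\|f_i\|_2^2+\|a/\chi\|_2^2 .
$$
The vectors $v_{r+1},\dots,v_\nu$ form a basis, and at most $dK$ of the sets $\mathcal Z_i$ are nonempty. Solving (4.2) for $f_{r+1},\dots,f_\nu$ therefore shows that $\sum_{i=1}^\nu\|f_i\|_2^2\lesssim K\mathcal Q(a)$. With (4.3) and Lemma 4.1, we obtain
$$
K^{-11}\gamma^{-dK/\nu}\|a\|^2\lesssim\mathcal Q(a)\lesssim K\|a\|^2. \tag{4.4}
$$

Let $\varphi_z(t)=e^{zt}\mathbf 1_{t>0}$ if $\operatorname{Re}z<0$, and $\varphi_z(t)=-e^{zt}\mathbf 1_{t<0}$ if $\operatorname{Re}z>0$. In both cases, the Fourier transform is $1/(\mathrm i\omega-z)$. The functions
$$
\phi_i:=\sum_{z\in\mathcal Z_i}\frac{\varphi_z\,e_{iz}}{\chi'(z)},\qquad\psi:=\sum_{z\in\mathcal Z}\frac{\varphi_z}{\chi'(z)} \tag{4.5}
$$
are real, since conjugate roots have the same labels. With derivatives taken on $t\ne0$, the transform of $a(\partial)\phi_i$ is $f_i(\mathrm i\omega)$. The transform of $\psi$ is $1/\chi(\mathrm i\omega)$, so $\psi\in H^{K-1}(\mathbb R)$, and $a(\partial)\psi$ has the transform $(a/\chi)(\mathrm i\omega)$.

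On $(0,T)$, set
$$
h_i(t):=\phi_i(t)+\phi_i(t-T)+\delta_{i1}\sum_{k=1}^d\psi\Bigl(t-\frac{kT}{d+1}\Bigr)\mathbf e_k,\qquad i=1,\dots,r,
$$
where $\delta_{i1}$ is the Kronecker symbol and the $\mathbf e_k$ are the unit vectors. These functions belong to $H^{K-1}((0,T),\mathbb R^d)$.

By Plancherel's theorem, $\Gamma_K(\mathbf h)[a]$ differs from $\mathcal Q(a)$ only by tails and by products of translates whose centers are at least $T/(d+1)$ apart. Both $a(\partial)\phi_i(t)$ and $a(\partial)\psi(t)$ have norm $\lesssim\|a\|e^{-2|t|/K}$, and at most $dK$ of the $h_i$ are nonzero. Hence
$$
\bigl|\Gamma_K(\mathbf h)[a]-\mathcal Q(a)\bigr|\lesssim K^2e^{-T/((d+1)K)}\|a\|^2 .
$$
By (4.4), this error is at most $\mathcal Q(a)/2$ for all $K$ and $r$ once $C_d$ is large enough. The assertion follows from (4.4). ∎

### 4.3. The optimal condition number

We use the image representation from [11, Thm. 4.1 and the proof of Cor. 4.2]. There is $M\in\mathbb R[s]^{q\times m}$, with column degrees $\mu_1,\dots,\mu_m$ summing to $n$, such that the trajectories in $H^{L-1}$ are precisely the signals $M(\partial)h$ with $h_j\in H^{\mu_j+L-1}$. Both $M(\lambda)$, for every $\lambda\in\mathbb C$, and the matrix of highest column coefficients have full column rank.

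**Theorem 4.3 (Optimal conditioning).** *For every minimal system (2.1) and every $\tau>0$, there is $\alpha>0$ such that, for all $L\ge\mathfrak l+1$ and all $r\ge1$,*
$$
\frac{\gamma^{m(L-1)/(m+r)}}{8L^2}\le\kappa^\star(\mathfrak B,L,r)\le L^\alpha\,\gamma^{mL/(m+r)}.
$$

*Proof.* The lower bound follows from (2.2) and Theorem 3.3, applied to the rescaled data.

For the upper bound, note that the polynomial matrices $M(s)$ and $M(1/s)\operatorname{diag}(s^{\mu_j})$ have full column rank everywhere. Both therefore have polynomial left inverses. Consequently, $M$ has a polynomial left inverse $W_+$ and a Laurent polynomial left inverse $W_-$ whose $j$th row contains only powers $s^k$ with $k\le-\mu_j$. Let $\ell\ge1$ bound the absolute values of all exponents in $M$, $W_+$, and $W_-$.

Let $L\ge2\ell$ and $c>0$. We claim that $\mathcal M\colon a\mapsto a(s)M(s/c)$ maps $\mathcal P_L^q$ onto the space of rows $f$ with $\deg f_j<L+\mu_j$, which has dimension $Lm+n$. Split such a row as $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the terms of degree less than $\ell$. Then
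$$
a(s):=f_{\rm lo}(s)W_+(s/c)+f_{\rm hi}(s)W_-(s/c)
$$
belongs to $\mathcal P_L^q$ and satisfies $\mathcal Ma=f$. Moreover, $\mathcal M$ and this right inverse have norms $O(\max(c,1/c)^\ell)$, uniformly in $L$.

Let $K$ be the least multiple of four with $K\ge L+\ell$. Take $T$ and $\mathbf h$ from Proposition 4.2 with $d=m$, and put
$$
c:=\tau/T,\qquad w_i:=M(\partial)\bigl[h_i(\cdot/c)\bigr].
$$
Then $w_i\in\mathfrak B\cap H^{L-1}$. For the preconditioner with this $c$ and with $T_{\rm y}=I$, $T_{\rm u}=I$, we have
$$
\bigl(P\Gamma_L(\mathbf w)P^\top\bigr)[a]=\Gamma_K(\mathbf h)[\mathcal Ma].
$$
Thus the data are admissible, and the preconditioned condition number is
$$
O\bigl(\max(c,1/c)^{4\ell}K^{12}\gamma^{mK/(m+r)}\bigr),
$$
uniformly in $r$. Since $K\le L+\ell+3$ and $T=C_mK^2$, this has the required form.

For the finitely many $L<2\ell$, repeat one persistently exciting experiment $r$ times. As $L\ge2$, all constants can be absorbed into $L^\alpha$. ∎

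If the duration may be chosen as $\tau=C_mK^2$, then $c=1$. In that case, no preconditioning is needed, and $L^\alpha$ can be replaced by $O(L^{12})$.

**Corollary 4.4 (Number of experiments).** *Fix a minimal system and $\tau$, and let $r=r(L)$. Then $\kappa^\star(\mathfrak B,L,r(L))$ is bounded by a polynomial in $L$ if and only if*
$$
\liminf_{L\to\infty}\frac{r(L)\log L}L>0 .
$$

*Proof.* By Theorem 4.3, $\log\kappa^\star=\frac{4G}\pi\frac{mL}{m+r}+O(\log L)$, uniformly in $r$. ∎

## 5. The shortest admissible jet

In computations, one usually takes $L=\mathfrak l+1$, so that $L$ is large only if the order is large. We study this regime under the assumption $n=p\,\mathfrak l$. It holds for every minimal single-output system with $n\ge1$, and generically whenever $p$ divides $n$. Admissible data then satisfy $\dim\ker\Gamma=Lp-n=p$.

### 5.1. Gramians with a small kernel

A kernel of small dimension can be removed by a scalar filter of the same degree.

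**Proposition 5.1.** *Let $\Gamma=\Gamma_L(\mathbf w)$ be the Gramian of $r$ signals with values in $\mathbb C^q$, and suppose that $j:=\dim\ker\Gamma\le L-2$. Then*
$$
\kappa_+(\Gamma)\ge\frac{\gamma^{q(L-j-1)/(q+r)}}{2(1+Lqj)(2L)^{2j+2}} .
$$

*Proof.* Let $\mathcal N=\{a\in\mathcal P_L^q:a\Gamma=0\}$. The entries of $L^{-1/2}a(z)$, where $z^L=1$, form unitary coordinates on $\mathcal P_L^q$. Choose $j$ coordinates for which the corresponding minor of a basis of $\mathcal N$ has maximal modulus, and let $\Pi$ be the projection onto them. By Cramer's rule, every coordinate on $\mathcal N$ is a combination of the chosen ones with coefficients of modulus at most one. Hence $\|a\|^2\le Lqj\,\|\Pi a\|^2$ on $\mathcal N$.

Let $U$ be the monic polynomial of degree $j$ whose roots are the points $z$ of the chosen coordinates, with repetitions. For $\tilde a\in\mathcal P_{L-j}^q$, the product $a=U\tilde a$ satisfies $\Pi a=0$. Write $a=a_0+a_1$ with $a_0\in\mathcal N$ and $a_1\perp\mathcal N$. Then $\Pi a_0=-\Pi a_1$, and so
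$$
\|a\|^2\le(1+Lqj)\|a_1\|^2,\qquad\Gamma[a]=\Gamma[a_1].
$$
Let $|z|=1$. Multiplication by $s-z$ increases the coefficient norm at most by the factor $2$. By Horner's scheme, exact division of an element of $\mathcal P_L^q$ by $s-z$ increases it at most by the factor $L$. Thus $L^{-j}\|\tilde a\|\le\|a\|\le2^j\|\tilde a\|$.

The Gramian $\widetilde\Gamma=\Gamma_{L-j}(U(\partial)\mathbf w)$ satisfies $\widetilde\Gamma[\tilde a]=\Gamma[a]$. It is therefore positive definite, with
$$
\kappa_+(\widetilde\Gamma)\le(1+Lqj)(2L)^{2j}\kappa_+(\Gamma).
$$
Now apply Theorem 3.3 to $\widetilde\Gamma$, for which $d=q$. ∎

### 5.2. Sharpness of the rate

To attain this rate, we replace $\psi$ in Section 4.2 by finitely many sinusoids. Their frequencies come from Clark's quadrature for model spaces [3], whose elementary finite-dimensional case is derived in the proof.

**Theorem 5.2.** *For fixed $m,p,r\ge1$ and $q=m+p$, there is $\alpha>0$ with the following properties.*

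*(i) Every minimal system with $n=p\,\mathfrak l$ satisfies, for $L=\mathfrak l+1$,*
$$
\kappa^\star(\mathfrak B,L,r)\ge L^{-\alpha}\gamma^{qL/(q+r)}.
$$

*(ii) For every sufficiently large $L$ divisible by four, there is a minimal system with $\mathfrak l=L-1$, $n=p\,\mathfrak l$, and*
$$
\kappa^\star(\mathfrak B,L,r)\le L^{\alpha}\gamma^{qL/(q+r)}.
$$

*Proof.* Assertion (i) follows from Proposition 5.1 with $j=p$. The finitely many $L<p+2$ are covered by $\kappa_+\ge1$.

For (ii), we use the objects of Section 4.1 with $d=q$, $K=L$, and $\nu=q+r$. Let $L$ be so large that $|\mathcal Z_i|>p$ for all $i$, and put $N=qL-p$. Hidden constants may now depend on $m$, $p$, and $r$.

*Step 1: Quadrature.* Let $\mathcal R_i$ be the span of the fractions $1/(s-z)$ with $z\in\mathcal Z_i$, and put
$$
\Theta_i(s):=\prod_{z\in\mathcal Z_i^+}\frac{s-z}{s+\bar z}.
$$
The fractions with poles in the left half-plane span a space with the reproducing kernel $(1-\Theta_i(s)\overline{\Theta_i(s')})/(s+\bar s')$. The other fractions span $\Theta_i^{-1}$ times this space. On the imaginary axis, $\mathcal R_i$ therefore has the reproducing kernel
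$$
\frac1{\mathrm i(\omega-\omega')}\left(\frac{\Theta_i(\mathrm i\omega')}{\Theta_i(\mathrm i\omega)}-\frac{\Theta_i(\mathrm i\omega)}{\Theta_i(\mathrm i\omega')}\right),
\quad\text{with diagonal}\quad
\rho_i(\omega)=\sum_{z\in\mathcal Z_i}\frac{2|\operatorname{Re}z|}{|\mathrm i\omega-z|^2}.
$$
In particular, kernel functions at distinct points with the same value of $\Theta_i^2$ are orthogonal. From $\frac12(\operatorname{Re}z)^2\le|\mathrm i\omega-z|^2/(1+\omega^2)\le2$, we obtain
$$
2/L\le(1+\omega^2)\rho_i(\omega)\le2L^2. \tag{5.1}
$$

As $\omega$ runs through $\mathbb R$, the function $\Theta_i(\mathrm i\omega)^2$ winds monotonically $|\mathcal Z_i|$ times around the unit circle. It equals $1$ at $0$ and at $\pm\infty$. For $r<i<\nu$, let $\Omega_i$ consist of the $|\mathcal Z_i|$ real solutions of $\Theta_i(\mathrm i\omega)^2=-1$. For $i=\nu$, take the real solutions of $\Theta_\nu(\mathrm i\omega)^2=(-1)^{p+1}$ and discard pairs $\pm\omega$ until $|\mathcal Z_\nu|-p$ remain. All sets $\Omega_i$ are symmetric, and only $\Omega_\nu$ can contain $0$.

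Define
$$
|f|_i^2:=\sum_{\omega\in\Omega_i}\frac{|f(\mathrm i\omega)|^2}{\rho_i(\omega)}.
$$
By orthogonality, $|f|_i=\|f\|_2$ on $\mathcal R_i$ for $r<i<\nu$. For $i=\nu$, this holds on a subspace of codimension $p$. For every $k$ and $f\in\mathcal R_k$, the estimate $|f(\mathrm i\omega)|^2\le\rho_k(\omega)\|f\|_2^2$ and (5.1) give $|f|_i^2\le L^4\|f\|_2^2$.

*Step 2: Exponential sums.* Let $e_{r+1},\dots,e_\nu$ be dual to $v_{r+1},\dots,v_\nu$, and set
$$
\mathcal Q'(a):=\sum_{i\le r}\|f_i\|_2^2+\sum_{i>r}|ae_i/\chi|_i^2 .
$$
By (4.2), $ae_i/\chi=f_i+\sum_{k\le r}(v_ke_i)f_k$ for $i>r$. Step 1 thus gives $\mathcal Q'(a)\lesssim L^4\sum_{i=1}^\nu\|f_i\|_2^2$ for all $a$. It also gives $\sum_{i=1}^\nu\|f_i\|_2^2\lesssim L^4\mathcal Q'(a)$ on a subspace of codimension at most $p$. By (4.3), the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal Q'$ satisfy
$$
\lambda_N>0,\qquad\lambda_1/\lambda_N\lesssim L^{19}\gamma^{qL/\nu}. \tag{5.2}
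$$

With $\phi_k$ from (4.5), consider on $(0,T)$ the real signals
$$
w_k(t):=\phi_k(t)+\phi_k(t-T)+\frac{\delta_{k1}}{\sqrt T}\sum_{i>r}\sum_{\omega\in\Omega_i}\frac{e^{\mathrm i\omega t}\,e_i}{\chi(\mathrm i\omega)\sqrt{\rho_i(\omega)}},\qquad k=1,\dots,r.
$$
If the frequencies are distinct, their Gramian form converges to $\mathcal Q'$ as $T\to\infty$. Otherwise, we first separate the frequencies by small symmetric shifts, which changes the limit arbitrarily little. We can therefore fix $T$ so that the eigenvalues of $\Gamma_L(\mathbf w)$ satisfy (5.2). Since $\sum_i|\mathcal Z_i|=qL$, the signals contain a total of $N$ terms $e^{\sigma_lt}\xi_l$.

*Step 3: Fitting a minimal system.* We seek $R=[\,R_{\rm y}\ \ R_{\rm u}\,]$ of size $p\times q$ and degree $L-1$, with $R_{\rm y}$ monic of degree $L-1$, such that
$$
R(\sigma_l)\xi_l=0,\qquad l=1,\dots,N. \tag{5.3}
$$
For each row of $R$, these are $N$ linear equations in $N$ unknowns. The observer form of $R(\partial)w=0$ is observable, with order $p(L-1)$ and lag $L-1$. The parameters $(\sigma_l,\xi_l)_{l}\in\mathbb C^{N(1+q)}$ for which (5.3) has a unique solution, and for which this realization is controllable, form a Zariski open set.

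This set is nonempty. The system $(\partial-k)^{L-1}y_k=u_1$, $k=1,\dots,p$, is controllable and has the required form. Let $M$ be its image matrix. A row $a$ that annihilates the jets of all its exponential trajectories satisfies $aM=0$, so it annihilates $\mathcal V_L$. Hence $N$ such jets form a basis of $\mathcal V_L$. The annihilator of $\mathcal V_L$ has dimension $p$ and is spanned by the defining equations. For these $N$ trajectories, (5.3) therefore has a unique solution.

The parameters with the conjugation symmetry of our real signals constitute a real form of $\mathbb C^{N(1+q)}$. No nonzero polynomial vanishes on a nonempty open subset of a real form. An arbitrarily small symmetric perturbation thus brings the parameters into the Zariski open set while preserving (5.2). By uniqueness, $R$ is real.

The perturbed signals are trajectories of a minimal system with $Lm+n=N$, and they are admissible by (5.2). Finally, with $c=\tau/T$, the signals $w_k(t/c)$ are trajectories on $\mathcal I$ of a minimal system with the same order and lag. The preconditioner (2.3) undoes this change of time scale. This proves (ii). ∎

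*Remark 5.3.* For a single-input single-output system of order $n$, one experiment, and $L=n+1$, the condition number is at least $\gamma^{2n/3}\approx2.18^n$ up to a polynomial factor, and this base cannot be increased. The polynomial factors in this paper have not been optimized. For $r=1$, the lower bound in Theorem 4.3 exceeds $10^{16}$ when $L\ge83$, but it gives no information for the example with $L=7$ in [11].
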